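\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\T}{\mathrm{T}}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\pds}{pds}
\DeclareMathOperator{\ant}{ant}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{An Elementary Consistency Proof for Penalized FCI\\ in a Sparse DAG with Latent and Selection Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Biomarker studies seek causal structure among thousands of variables measured on a few hundred subjects. For this purpose Pal, Ghosh and Yang introduced Penalized Fast Causal Inference (PFCI), which runs FCI on a graph selected by the Lasso, and stated a high-dimensional consistency theorem. We give a short proof whose only concentration inequality is the chi-square tail bound. It does not show that the Lasso finds the right graph, only that it loses no edge, and this follows on multiplying the optimality conditions by the precision matrix. Neighborhood stability and the upper bound on partial correlations turn out to be unnecessary. One hypothesis needs care: the lower bound on partial correlations must also cover those tested by FCI. If it is confined to full-order partial correlations, as printed, we prove the theorem for exact independence tests and show that no estimator based on the sample alone can satisfy it.
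\end{abstract}

\section{Introduction}\label{sec:intro}

Proteomic studies of Parkinson's disease record far more proteins than patients. Common causes go unmeasured, and recruitment may introduce selection bias. The Fast Causal Inference (FCI) algorithm \citep{SGS} allows for both complications, but is expensive on large graphs. \citet{PGY} therefore proposed PFCI, in which neighborhood selection discards most pairs of variables before FCI begins. Their main theorem states that PFCI recovers the true partial ancestral graph (PAG) with probability tending to one.

The hypotheses of that theorem come from two lines of work. \citet{MB} proved that the Lasso recovers Gaussian neighborhoods exactly under a stability condition. The now standard proof of such results \citep{Wain} solves a restricted problem, controls its signs by random matrix bounds, and verifies a dual certificate. For the testing stage, \citet{KB} bounded the error of Fisher's test starting from the exact density of a sample correlation, and \citet{CMKR} extended their analysis to FCI. The proof of \citet{PGY} is in a supplement that was not available to us, so our comparison is with the route through these results. The closest related theorem is that of \citet{HSX}, who follow penalized regression with a PC-type search and also argue through exact recovery. With latent variables, \citet{CDS} start a local version of FCI from an estimated moral graph.

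Exact recovery is more than PFCI needs, because FCI deletes superfluous edges by itself. To show that no edge is lost, it is enough that the product of the true precision matrix and the sample covariance matrix be entrywise close to the identity. Each entry of this product is an average of products of two Gaussian variables. A sample partial correlation is made of three such averages. One scalar inequality therefore handles both stages. We need no dual certificate, restricted eigenvalue bound, random matrix estimate or correlation density.

Several ingredients are borrowed. Screening followed by testing is a familiar strategy \citep{WR,LKA}. Bounding a sup-norm error by multiplying by the precision matrix is an idea of \citet{CLL} and, for the Lasso, \citet{vdG}. The reduction of partial to ordinary correlations is due to \citet{Fisher}, and the significance level and union bound follow \citet{KB}. The graphical step adapts the Possible-D-SEP argument of \citet{SGS}. Our contribution is the resulting short proof, including the bounds \eqref{eq:rows} and \eqref{eq:edge} on the precision matrix that make it work at the stated rates.

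Section~\ref{sec:meth} specifies the algorithm, and Section~\ref{sec:theory} gives the assumptions and the theorem. The Supplement below contains the complete proof, followed by a discussion of the assumptions on which the proof does not depend.

\section{Statistical Method}\label{sec:meth}

Let $X=(X_1,\dots,X_p)^\T$ be the observed variables of a causal DAG, conditioned on the selection variables, and put $V=\{1,\dots,p\}$. We take $X$ centered, with covariance $\Sigma$ and precision matrix $\Omega=\Sigma^{-1}$, whose columns are $\Omega_1,\dots,\Omega_p$. The model may change with $n$. Define
\[
E=\{(j,k): j\ne k,\ \Omega_{jk}\neq0\},\qquad n(j)=\{k:(j,k)\in E\}.
\]
The matrix $\bm X\in\mathbb R^{n\times p}$ holds $n$ independent copies of $X$, and $\hat\Sigma=\bm X^\T\bm X/n$.

The first stage of PFCI computes, for each $j$, a minimizer
\[
\hat\beta_j\in\argmin_{\beta}\Big\{\frac1{2n}\|\bm X_j-\bm X_{-j}\beta\|_2^2+\lambda_n\|\beta\|_1\Big\}.
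\]
The graph $\hat E$ joins $j$ and $k$ when $\hat\beta_{jk}$ and $\hat\beta_{kj}$ are both nonzero. Everything below also holds if only one of them is required to be nonzero. A pair outside $\hat E$ has been declared independent given all other variables, so its stored separating set is $V\setminus\{j,k\}$.

The second stage is FCI started from $\hat E$. With $r_n$ the largest size allowed for a Possible-D-SEP set, it conditions on at most $r_n$ variables in any test.
\begin{enumerate}
\item Test the endpoints of each edge for independence given subsets of the other current neighbors of either endpoint, in order of increasing size. When independence is found, delete the edge and store the conditioning set.
\item For each path $a,b,c$ with $a,c$ nonadjacent, put two arrowheads at $b$ if $b$ is not in the set stored for $a,c$. The Possible-D-SEP set $\pds(i)$ consists of the vertices joined to $i$ by a path on which every three consecutive vertices form a collider or a triangle.
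\item Test each remaining edge $(i,j)$ given the subsets of $\pds(i)\setminus\{j\}$ and of $\pds(j)\setminus\{i\}$, deleting and storing as in Step 1.
\item Erase all marks, orient the unshielded colliders again, and apply the rules R1--R10 of \citet{Zhang}.
\end{enumerate}
The output is $\hat{\mathcal D}^{\mathrm{PFCI}}$. We write $\pi_{ij|Y}$ for the partial correlation of $X_i$ and $X_j$ given $X_Y$, and $\hat\pi_{ij|Y}$ for its sample version. \emph{Oracle tests} declare independence exactly when $\pi_{ij|Y}=0$. \emph{Fisher's tests} at level $\alpha_n$ declare it when
\[
\sqrt{n-|Y|-3}\;\big|\operatorname{artanh}\hat\pi_{ij|Y}\big|\le\Phi^{-1}(1-\alpha_n/2).
\]

\section{Theoretical Results}\label{sec:theory}

Let $\mathcal M$ be the maximal ancestral graph (MAG) induced on $V$ by the causal DAG. The target $\mathcal D_0$ is the PAG of $\mathcal M$; this is the sense in which \citet{PGY} explain their theorem. A path in $\mathcal M$ is \emph{open} given $Z$ if none of its non-colliders is in $Z$ and each of its colliders is in $Z$ or has a descendant there. The set $Z$ \emph{m-separates} two vertices outside it if no path between them is open. A \emph{collider path} is a path whose interior vertices are all colliders; a single edge qualifies. Finally, $\ant(A)$ consists of $A$ and the vertices from which $A$ can be reached along undirected and forward-directed edges.

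We quote two standard graphical facts. Neither involves sampling or the Lasso.
\begin{itemize}
\item[(F1)] For $A\subseteq V$, let $H(A)$ be the undirected graph on $A$ joining the endpoints of each collider path contained in $A$. Then $Z$ m-separates $i$ and $j$ if and only if it separates them in $H(\ant(\{i,j\}\cup Z))$ \citep[Theorem 3.18]{RS}.
\item[(F2)] Given the skeleton of $\mathcal M$ and any m-separating set for each nonadjacent pair, Step 4 returns $\mathcal D_0$ \citep{Zhang}.
\end{itemize}

The assumptions are numbered as in \citet{PGY}. Their constants do not depend on $n$.

\begin{assumption}[High-dimensionality]\label{a:dim}
$p=\mathcal O(n^{c_1})$ for some $c_1>0$.
\end{assumption}

\begin{assumption}[Nonsingularity]\label{a:ns}
Every $X_j$ has variance $1$, and $\var(X_j\mid X_{V\setminus\{j\}})\ge c_2^2>0$.
\end{assumption}

\begin{assumption}[Sparsity]\label{a:sp}
(i) $\max_j|n(j)|=\mathcal O(n^{c_3})$ with $0\le c_3<1$. (ii) $|n(j)\cap n(k)|\le c_4$ whenever $(j,k)\in E$.
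\end{assumption}

\begin{assumption}[Possible-D-SEP]\label{a:pds}
The Possible-D-SEP sets of FCI with oracle tests have at most $r_n=\mathcal O(n^{1-c_5})$ elements, where $0<c_5\le1$. (This run of FCI may start from the complete graph or from $E$.)
\end{assumption}

\begin{assumption}[Partial Correlations]\label{a:pc}
For some $c_6>0$, $c_8<1$ and $\max\{c_3,1-c_5\}<c_7\le1$,
\[
\rho_n:=c_6n^{-(1-c_7)/2}\le|\pi_{ij|V\setminus\{i,j\}}|\le c_8\qquad\text{for all }(i,j)\in E.
\]
\end{assumption}

\begin{assumption}[Neighborhood Stability]\label{a:st}
Let $\beta^{l,N}$ be the population coefficients in the regression of $X_l$ on $X_N$, and put $S_j(l)=\sum_{k\in n(j)}\operatorname{sign}(\beta_k^{j,n(j)})\beta_k^{l,n(j)}$. Then $|S_j(l)|<c_9<1$ whenever $l\notin n(j)\cup\{j\}$.
\end{assumption}

\begin{assumption}[Faithfulness]\label{a:fa}
The conditional independences of $X$ are exactly the m-separations of $\mathcal M$.
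\end{assumption}

\begin{assumption}[Distribution]\label{a:ga}
$X$ is Gaussian.
\end{assumption}

Decreasing $c_6$ if necessary, we suppose $\rho_n\le1$. Assumption~\ref{a:pc} as printed says nothing about the lower-order partial correlations that FCI tests. We say that it \emph{extends to order $q$} if
\[
|\pi_{ij|Y}|\ge\rho_n\qquad\text{whenever }|Y|\le q\text{ and }\pi_{ij|Y}\ne0.
\]
This is the strong faithfulness condition used by \citet{KB} and \citet{CMKR}. Some such reading is unavoidable for tests computed from data: under the eight printed assumptions alone, consistency is false for every estimator (Proposition~\ref{p:false}).

\begin{theorem}\label{thm:main}
Suppose that Assumptions \ref{a:dim}--\ref{a:pc}, \ref{a:fa} and \ref{a:ga} hold. Let $\lambda_n\asymp m_3n^{-(1-m_2)/2}$ with $m_3>0$, and let $\alpha_n=2\{1-\Phi(\sqrt n\rho_n/2)\}$. Then
\[
\P(\hat{\mathcal D}^{\mathrm{PFCI}}=\mathcal D_0)\to1\qquad(n\to\infty)
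\]
in each of the following cases.
\begin{itemize}
\item[(a)] Oracle tests are used, and $0<m_2<c_7-c_3$.
\item[(b)] Fisher's tests are used, Assumption~\ref{a:pc} extends to order $r_n$, and $0<m_2<c_7-c_3$.
\item[(c)] Either kind of test is used, Assumption~\ref{a:pc} extends to order $2r_n$, and $0<m_2<c_7$.
\end{itemize}
\end{theorem}

The statement in \citet{PGY} leaves $m_2$ and $\alpha_n$ unspecified. The ranges above are nonempty for all admissible constants, and the one in (c) contains the range $c_3<m_2<c_7$ of \citet{MB}. The further condition $p=\mathcal O(\exp(m_4n^{c_7}-\log n))$ in the original statement follows from Assumption~\ref{a:dim} for any $m_4>0$. The proof uses neither Assumption~\ref{a:st} nor the bound $c_8$.

\section*{Supplement}
\setcounter{subsection}{0}
\renewcommand{\thesubsection}{S\arabic{subsection}}

\subsection{Proof of Theorem~\ref{thm:main}}

Put $K=(c_4+2)/c_2^2$. Since $1/\Omega_{jj}=\var(X_j\mid X_{V\setminus\{j\}})$, Assumption~\ref{a:ns} gives $1\le\Omega_{jj}\le c_2^{-2}$. By positive definiteness, every entry of $\Omega$ is at most $c_2^{-2}\le K$ in absolute value.

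\begin{lemma}\label{l:conc}
Let $(U_s,W_s)$, $s\le m$, be independent copies of a centered Gaussian pair $(U,W)$ with variances at most $1$. For $0<t\le1$,
\[
\P\Big(\Big|\frac1m\sum_sU_sW_s-\mathrm E\,UW\Big|>t\Big)\le4e^{-mt^2/8}.
\]
\end{lemma}

\begin{proof}
Write $4UW=(U+W)^2-(U-W)^2$ and apply the Chernoff bound $\P(|\chi^2_m/m-1|>t)\le2e^{-mt^2/8}$ to each square. Outside the two exceptional events, the error is at most $t\{\var(U+W)+\var(U-W)\}/4\le t$.
\end{proof}

The other two lemmas are deterministic.

\begin{lemma}\label{l:lasso}
If every entry of $\Delta=\Omega\hat\Sigma-I$ is at most $\lambda_n/2$ in absolute value, then for all $j\ne k$,
\[
|\Omega_{jj}\hat\beta_{jk}+\Omega_{jk}|\le K\lambda_n\big(4\|\Omega_j\|_1+\|\Omega_k\|_1\big).
\]
\end{lemma}

\begin{proof}
Put $\hat b_j=1$ and $\hat b_l=-\hat\beta_{jl}$ for $l\ne j$. Then $\hat b$ minimizes $\frac12v^\T\hat\Sigma v+\lambda_n\|v\|_1$ subject to $v_j=1$. The competitor $b=\Omega_j/\Omega_{jj}$ has $|(\hat\Sigma b)_l|=|\Delta_{jl}|/\Omega_{jj}\le\lambda_n/2$ for $l\ne j$. Minimality and convexity of the quadratic term give
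\[
\lambda_n(\|\hat b\|_1-\|b\|_1)\le(b-\hat b)^\T\hat\Sigma b\le\tfrac12\lambda_n(\|\hat b\|_1+\|b\|_1),
\]
so $\|\hat b\|_1\le3\|\Omega_j\|_1$.

The optimality conditions say that $\hat\Sigma\hat b=\tau e_j+z$, where $\tau$ is a scalar, $e_j$ is the $j$th unit vector and $\|z\|_\infty\le\lambda_n$. Multiplying by $\Omega$, we get
\[
\hat b=\tau\Omega_j+w,\qquad w=\Omega z-\Delta\hat b,\qquad |w_l|\le\lambda_n\big(\|\Omega_l\|_1+\tfrac32\|\Omega_j\|_1\big).
\]
Eliminating $\tau$ between coordinates $j$ and $k$ gives $\Omega_{jj}\hat\beta_{jk}+\Omega_{jk}=\Omega_{jk}w_j-\Omega_{jj}w_k$, and the bound follows.
\end{proof}

\begin{lemma}\label{l:fci}
We have $|n(i)|\le r_n$ for all $i$. If $\hat E\supseteq E$ and every test performed is correct, then $\hat{\mathcal D}^{\mathrm{PFCI}}=\mathcal D_0$.
\end{lemma}

\begin{proof}
The paths from $i$ to $k$ that are open given $V\setminus\{i,k\}$ are exactly the collider paths. By faithfulness, $n(i)$ is therefore the set of vertices joined to $i$ by a collider path. In particular, $E$ contains the skeleton of $\mathcal M$.

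Consider a run with correct tests from any graph containing $E$. No edge of $\mathcal M$ is deleted. Every stored set m-separates its pair; this includes the pairs absent at the start, since they lie outside $E$. Let $a,b,c$ be consecutive on a collider path of $\mathcal M$. After Step 1, either they form a triangle, or a set has been stored for $a,c$. That set omits $b$, since otherwise the path $a,b,c$ would be open, so Step 2 marks the collider. Hence $n(i)\subseteq\pds(i)$. For the run in Assumption~\ref{a:pds}, this gives $|n(i)|\le r_n$.

Now let $i,j$ be nonadjacent in $\mathcal M$. By maximality some $Z$ m-separates them. Put $A=\ant(\{i,j\}\cup Z)$, and let $Y\subseteq n(i)$ be the set of neighbors of $i$ in $H(A)$. By (F1), $j\notin Y$. Thus $Y$ separates $i$ from $j$ in $H(A)$, and hence in its subgraph $H(\ant(\{i,j\}\cup Y))$. By (F1) again, $Y$ m-separates $i$ and $j$. As $Y\subseteq\pds(i)\setminus\{j\}$ and $|Y|\le r_n$, the edge $(i,j)$ is absent after Step 3. Step 4 therefore receives the skeleton of $\mathcal M$ with valid separating sets, and (F2) applies.
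\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We verify the two conditions of Lemma~\ref{l:fci}. Take $n$ so large that $\lambda_n\le1$ and $r_n+3\le n/2$.

\medskip\noindent\emph{The penalty is small compared with each edge.}
Let $A_k=n(k)\cup\{k\}$ and $d_k=|A_k|$. By Assumption~\ref{a:sp}(ii), the block of $\Omega$ on $n(k)$ has at most $c_4+1$ nonzero entries in each row, so its operator norm is at most $(c_4+1)/c_2^2$. The norm of a positive semidefinite matrix is at most the sum of the norms of its diagonal blocks. Since $\Omega_k$ is supported on $A_k$,
\begin{equation}\label{eq:rows}
\|\Omega_{A_kA_k}\|_{\mathrm{op}}\le K,\qquad\|\Omega_k\|_2\le K,\qquad\|\Omega_k\|_1\le K\sqrt{d_k}.
\end{equation}
For $(j,k)\in E$ we also have $|\Omega_{jk}|=|\pi_{jk|V\setminus\{j,k\}}|\sqrt{\Omega_{jj}\Omega_{kk}}\ge\rho_n$. We claim that
\begin{equation}\label{eq:small}
\max_{(j,k)\in E}\frac{\lambda_n\sqrt{d_k}}{|\Omega_{jk}|}\to0.
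\end{equation}
In cases (a) and (b) this is immediate, as the ratio is $\mathcal O(n^{(m_2+c_3-c_7)/2})$.

In case (c), fix $(j,k)\in E$ and $l\in A_k\setminus A_j$. Put $B=A_j\cup A_k$ and $Y=B\setminus\{j,k,l\}$, so that $|Y|\le2r_n$. The columns $\Omega_j$ and $\Omega_k$ are supported in $B$, so their restrictions are columns $j$ and $k$ of $(\Sigma_{BB})^{-1}$. The covariance matrix $C$ of $(X_j,X_k,X_l)$ given $X_Y$ is the inverse of the $\{j,k,l\}$ block of $(\Sigma_{BB})^{-1}$. Since $\Omega_{jl}=0$, the cofactor formula gives $C_{jl}=\Omega_{jk}\Omega_{kl}\det C\ne0$. By Hadamard's inequality, $\det C\le C_{jj}C_{kk}C_{ll}\le\sqrt{C_{jj}C_{ll}}$. Hence
\[
\rho_n\le|\pi_{jl|Y}|\le|\Omega_{jk}\Omega_{kl}|.
\]
Square this and sum over $l\in A_k\setminus A_j$, using $\|\Omega_k\|_2\le K$. For each of the at most $c_4+2$ other elements of $A_k$, add the inequality $\rho_n^2\le\Omega_{jk}^2$. The result is
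\begin{equation}\label{eq:edge}
d_k\rho_n^2\le(K^2+c_4+2)\,\Omega_{jk}^2.
\end{equation}
The ratio in \eqref{eq:small} is thus $\mathcal O(\lambda_n/\rho_n)=\mathcal O(n^{(m_2-c_7)/2})$, which proves the claim.

\medskip\noindent\emph{No edge is lost.}
The entry $(\Omega\hat\Sigma)_{kl}$ is the sample mean of $(\Omega X)_kX_l$. This product has expectation $I_{kl}$, and its factors have variances $\Omega_{kk}\le K$ and $1$. By Lemma~\ref{l:conc} with $t=\lambda_n/(2\sqrt K)$, the hypothesis of Lemma~\ref{l:lasso} fails with probability at most
\begin{equation}\label{eq:p1}
4p^2\exp\{-n\lambda_n^2/(32K)\}.
\end{equation}
When it holds and $n$ is large, \eqref{eq:rows} and \eqref{eq:small} give $|\Omega_{jj}\hat\beta_{jk}+\Omega_{jk}|<|\Omega_{jk}|$ for every $(j,k)\in E$. So all these $\hat\beta_{jk}$ are nonzero, and $\hat E\supseteq E$.

\medskip\noindent\emph{Every test is correct.}
Only Fisher's tests need an argument. Fix $i,j,Y$ with $|Y|\le r_n$, and put $m=n-|Y|\ge n/2$. Let $U,W$ be the standardized population residuals of $X_i,X_j$ on $X_Y$. This pair is independent of $X_Y$ and has correlation $\pi=\pi_{ij|Y}$. Project its two data vectors onto the orthogonal complement of the columns of $\bm X_Y$. Then $\hat\pi=\hat\pi_{ij|Y}$ is the cosine of the angle between the projections. Conditionally on $\bm X_Y$, their coordinates in an orthonormal basis of this complement are $m$ independent copies of $(U,W)$.

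Apply Lemma~\ref{l:conc} with $t=\rho_n/8$ to $(U,U)$, $(W,W)$ and $(U,W)$. Outside an event of probability at most $12e^{-n\rho_n^2/1024}$,
\[
|\hat\pi|\le\frac t{1-t}\le\frac{\rho_n}7\quad\text{if }\pi=0,\qquad\quad
|\hat\pi|\ge\frac{\rho_n-t}{1+t}\ge\frac{7\rho_n}9\quad\text{if }\pi\ne0.
\]
The test compares $|\hat\pi|$ with $\tanh\big(\frac12\rho_n\sqrt{n/(m-3)}\big)$. Because $x/2\le\tanh x\le x$ on $[0,1]$, this threshold lies in $[\rho_n/4,\rho_n/\sqrt2]$, so the test is correct. There are at most $p^{r_n+2}$ triples $(i,j,Y)$. The probability that any of them is tested incorrectly is therefore at most
\begin{equation}\label{eq:p2}
12\,p^{r_n+2}\exp(-n\rho_n^2/1024).
\end{equation}
As all triples are covered, it does not matter that the data decide which tests are performed.

\medskip
Finally, $\log p=\mathcal O(\log n)$. The bound \eqref{eq:p1} tends to zero because $n\lambda_n^2\asymp n^{m_2}$ with $m_2>0$. The bound \eqref{eq:p2} tends to zero because $n\rho_n^2\asymp n^{c_7}$ with $c_7>1-c_5$. Lemma~\ref{l:fci} completes the proof.
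\end{proof}

\subsection{Discussion of the Assumptions}

\paragraph{Partial correlations.}
The following example is an instance of the known failure of uniform consistency under plain faithfulness \citep{RSSW}.

\begin{proposition}\label{p:false}
No estimator computed from $\bm X$ is consistent for $\mathcal D_0$ along every sequence of models satisfying Assumptions \ref{a:dim}--\ref{a:ga} as printed.
\end{proposition}

\begin{proof}
Take three standard Gaussian variables with $\Sigma_{13}=\Sigma_{23}=1/4$ and $\Sigma_{12}=\varepsilon$, where either $\varepsilon=0$ or $\varepsilon=1/(100n)$. Independent coordinates can be appended if $p$ is to grow. Here
\[
\pi_{12|3}=\frac{16\varepsilon-1}{15},\qquad\pi_{13|2}=\pi_{23|1}=\sqrt{\frac{1-\varepsilon}{15(1+\varepsilon)}}.
\]
The first model is faithful to $1\to3\leftarrow2$ and the second to a complete DAG on three vertices, so their PAGs differ. In both, $E$ is a triangle, and all eight assumptions hold with $c_3=0$, $c_4=c_5=c_7=1$ and $r_n=2$. The Kullback--Leibler divergence between the two laws of $\bm X$ is $\mathcal O(n\cdot n^{-2})$. By Pinsker's inequality, the success probabilities of any estimator in the two models sum to at most $1+o(1)$.
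\end{proof}

\paragraph{Sparsity.}
\citet{MB} assume that $\|\beta^{k,n(j)\setminus\{k\}}\|_1$ is bounded over $(j,k)\in E$, and remark that Assumptions \ref{a:ns} and \ref{a:sp}(ii) imply this. The implication fails when degrees grow. Let $X_i=a_iX_0+(1-a_i^2)^{1/2}\xi_i$, where $X_0,\xi_1,\dots,\xi_{d+1}$ are independent standard normals, $a_1=\dots=a_d=(d+1)^{-1/2}$ and $a_{d+1}=1/2$. This star has $c_4=0$ and $c_2^2=3/7$. Yet the regression of $X_{d+1}$ on $X_1,\dots,X_d$ has $d$ coefficients equal to $\sqrt{d+1}/(4d)$, whose sum is unbounded. The bounds \eqref{eq:rows} and \eqref{eq:edge} let us work from Assumption~\ref{a:sp}(ii) itself.

\paragraph{Neighborhood stability.}
Theorem~\ref{thm:main} does not need Assumption~\ref{a:st}. If it is imposed, the argument of \citet{MB} for excluding false positives can be added, and the first stage becomes exact.

\begin{proposition}\label{p:exact}
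In each case of Theorem~\ref{thm:main}, if Assumption~\ref{a:st} also holds, then $\P(\hat E=E)\to1$.
\end{proposition}

\begin{proof}
Fix $j$, and write $N=n(j)$ and $A=A_j$. Let $\tilde\beta$ be the Lasso estimate using only the predictors in $N$, with residual vector $\bm R$. The subvector $X_A$ satisfies Assumption~\ref{a:ns}. Its precision matrix $(\Sigma_{AA})^{-1}\preceq\Omega_{AA}$ has the same $j$th column as $\Omega_{AA}$, and by \eqref{eq:rows} its columns have $\ell_1$ norm at most $K\sqrt{d_j}$. Apply Lemma~\ref{l:lasso} and \eqref{eq:p1} to $X_A$, and use \eqref{eq:small}. With probability tending to one, simultaneously for all $j$, the vector $\tilde\beta$ has the signs $s$ of $\beta^{j,N}$, so that $\bm X_N^\T\bm R/n=\lambda_ns$.

For $l\notin A$, the population residual $W$ of $X_l$ on $X_N$ is independent of $X_A$, and on this event
\[
\bm X_l^\T\bm R/n=\lambda_nS_j(l)+\bm W^\T\bm R/n.
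\]
Given $\bm X_A$, the last term is centered normal with variance at most $\|\bm R\|_2^2/n^2\le\|\bm X_j\|_2^2/n^2$. Its absolute value therefore exceeds $(1-c_9)\lambda_n$ with probability at most $2e^{-n/8}+2e^{-(1-c_9)^2n\lambda_n^2/4}$. By a union bound over $j$ and $l$, with probability tending to one each $\tilde\beta$, padded with zeros, satisfies the full optimality conditions, strictly outside $N$. All Lasso solutions have the same residual, so they all vanish outside $N$. Thus $\hat E\subseteq E$, and the reverse inclusion was proved above.
\end{proof}

This gives two variants of the theorem under Assumption~\ref{a:st}. First, when $\hat E=E$ only pairs in $E$ are tested, so case (b) needs the extended lower bound only for those pairs. Second, the limit $r_n$ on conditioning sets need not be enforced if Assumption~\ref{a:pds} refers to the unrestricted oracle run from $E$, because that run never exceeds it. Indeed, from the last deletion of Step 1 onward (throughout, if there is none), every conditioning set lies in a Possible-D-SEP set, and the earlier sets are no larger.

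\begin{thebibliography}{99}

\bibitem[Cai et~al.(2011)]{CLL}
Cai, T., Liu, W., and Luo, X. (2011). A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. \emph{Journal of the American Statistical Association}, 106:594--607.

\bibitem[Chen et~al.(2021)]{CDS}
Chen, W., Drton, M., and Shojaie, A. (2021). Causal structural learning via local graphs. arXiv:2107.03597.

\bibitem[Colombo et~al.(2012)]{CMKR}
Colombo, D., Maathuis, M.~H., Kalisch, M., and Richardson, T.~S. (2012). Learning high-dimensional directed acyclic graphs with latent and selection variables. \emph{Annals of Statistics}, 40:294--321.

\bibitem[Fisher(1924)]{Fisher}
Fisher, R.~A. (1924). The distribution of the partial correlation coefficient. \emph{Metron}, 3:329--332.

\bibitem[Ha et~al.(2016)]{HSX}
Ha, M.~J., Sun, W., and Xie, J. (2016). PenPC: A two-step approach to estimate the skeletons of high-dimensional directed acyclic graphs. \emph{Biometrics}, 72:146--155.

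\bibitem[Kalisch and B\"uhlmann(2007)]{KB}
Kalisch, M. and B\"uhlmann, P. (2007). Estimating high-dimensional directed acyclic graphs with the PC-algorithm. \emph{Journal of Machine Learning Research}, 8:613--636.

\bibitem[Lyu et~al.(2026)]{LKA}
Lyu, Z., Kolar, M., and Aragam, B. (2026). Fast and consistent structure learning in graphical models via approximate cross-validation. arXiv:2611.30822.

\bibitem[Meinshausen and B\"uhlmann(2006)]{MB}
Meinshausen, N. and B\"uhlmann, P. (2006). High-dimensional graphs and variable selection with the Lasso. \emph{Annals of Statistics}, 34:1436--1462.

\bibitem[Pal et~al.(2025)]{PGY}
Pal, S., Ghosh, D., and Yang, S. (2025). Penalized FCI for causal structure learning in a sparse DAG for biomarker discovery in Parkinson's disease. arXiv:2507.00173.

\bibitem[Richardson and Spirtes(2002)]{RS}
Richardson, T. and Spirtes, P. (2002). Ancestral graph Markov models. \emph{Annals of Statistics}, 30:962--1030.

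\bibitem[Robins et~al.(2003)]{RSSW}
Robins, J.~M., Scheines, R., Spirtes, P., and Wasserman, L. (2003). Uniform consistency in causal inference. \emph{Biometrika}, 90:491--515.

\bibitem[Spirtes et~al.(2000)]{SGS}
Spirtes, P., Glymour, C., and Scheines, R. (2000). \emph{Causation, Prediction, and Search}. MIT Press, 2nd edition.

\bibitem[van~de Geer(2014)]{vdG}
van~de Geer, S. (2014). Worst possible sub-directions in high-dimensional models. arXiv:1403.7023.

\bibitem[Wainwright(2009)]{Wain}
Wainwright, M.~J. (2009). Sharp thresholds for high-dimensional and noisy sparsity recovery using $\ell_1$-constrained quadratic programming (Lasso). \emph{IEEE Transactions on Information Theory}, 55:2183--2202.

\bibitem[Wasserman and Roeder(2009)]{WR}
Wasserman, L. and Roeder, K. (2009). High-dimensional variable selection. \emph{Annals of Statistics}, 37:2178--2201.

\bibitem[Zhang(2008)]{Zhang}
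Zhang, J. (2008). On the completeness of orientation rules for causal discovery in the presence of latent confounders and selection bias. \emph{Artificial Intelligence}, 172:1873--1896.

\end{thebibliography}
\end{document}
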